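# THE PRICE OF CONTEXT INJECTION IN DIFFERENTIALLY PRIVATE IN-CONTEXT LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A client who can append rows to the context of a tabular foundation model can infer which private records the context holds. We ask whether any in-context learner can prevent this, and at what cost. Suppose the client makes unlimited queries and injects up to $k$ rows into each. For every binary concept class closed under negation, we prove that the sample complexity of differentially private learning behaves in one of three ways. It is bounded in $k$ if the margin complexity is finite. It is $\Theta(k)$ if the margin complexity is infinite and the Littlestone dimension $d$ is finite. Otherwise it is infinite. In the middle case, the worst-case cost of error $\alpha$ is $\Theta(dk/\alpha)$ for large $k$. The lower bounds come from TieBreak, a label-only membership attack that needs no knowledge of the learner and withstands noise, secret keys, and memory of earlier queries. The upper bounds come from Shortlist, a learner whose answers to all possible injections are determined by one private release. For a class of depth-two decision trees, we determine the joint dependence on rows, queries, features, accuracy, and privacy up to logarithmic factors.

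## 1 INTRODUCTION

A tabular foundation model (TFM) predicts from a table of labeled records placed in its context. A provider with a private table can therefore let clients contribute their own rows at prediction time. Anonymous (2026) showed that this is dangerous. In their experiments, injecting 20 rows raised the true positive rate (TPR) of membership inference from 9.9% to 75.4% at a 1% false positive rate (FPR). Their defenses, TabDPSGD and TabPATE, use differential privacy (DP) to replace the private table before any client arrives.

This leaves the cause of the leakage open. It could be a defect of current models, which better pretraining or a built-in privacy mechanism would remove. It could also be a consequence of learning from a pooled table. Ordinary DP does not decide the matter, because each injection reruns the learner on a new table and the usual bound on the privacy loss grows with the number of queries.

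We therefore study the question: *How much data does an in-context learner need to stay private when clients may inject rows and query it without limit?* We answer it with an attack and a matching defense. The attack, **TieBreak**, injects a small synthetic task whose labels are split between a concept and its negation, and measures whether the target record tips the balance. The defense, **Shortlist**, privately selects a finite list containing every hypothesis that an injection could make the learner choose. Table 1 gives the resulting bounds.

Table 1: **Records needed for private learning with $k$ injected rows per query.** The error is $\alpha$. Queries are unlimited except in the last row, which allows $T$ of them. Theorems 3 and 4 give the parameter ranges.

| Concept class | Sample complexity |
|---|---|
| Finite margin complexity | Bounded in $k$ |
| Infinite margin complexity, Littlestone dimension $d<\infty$ | $\Theta(k)$; worst case $\Theta(dk/\alpha)$ for large $k$ |
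| Infinite Littlestone dimension | Infinite (Alon et al., 2019) |
| Finite class $H$ | Worst case $\Theta\big(k\log\lvert H\rvert/(\alpha\log k)\big)$ |
| Depth-two trees, $J$ categories, $D$ features | $\tilde\Theta\big((J/\alpha)\min\{k,\sqrt T/\varepsilon,\sqrt D/\varepsilon\}\big)$ |

Our contributions are the following:

1. We give a membership attack that works against every accurate learner of suitable classes, on i.i.d. contexts unknown to the attacker. The fewer samples the learner needs, the fewer rows the attack needs (Theorem 1).
2. We show that every class of finite Littlestone dimension can be learned privately under unlimited queries, with sample size polynomial in the dimension and linear in $k$ (Theorem 2). We know of no earlier finite bound of this generality, even for $k=1$.
3. We classify all classes closed under negation by their cost of injection, and prove matching worst-case rates (Theorems 3 and 4).

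## 2 Background and Related Work

**Active Membership Inference.** Truth Serum (Tramèr et al., 2022) amplifies leakage by poisoning training data. Wen et al. (2024) manipulate language model prompts, and Anonymous (2026) adapt both attacks to TFMs. These works evaluate particular learners. Our attack assumes only accuracy. Its final step is a correlation test, as in tracing attacks (Dwork et al., 2015).

**Privacy on Changing Data.** Jain et al. (2023) prove lower bounds under continual observation. The closest attack to ours is that of Cohen et al. (2026). They design a task on which $\omega(1)$ deletions, each followed by retraining, expose almost the whole dataset. Kaplan et al. (2026) study privacy jointly with retroactive updates. We treat arbitrary concept classes and unlimited queries, and obtain matching upper bounds. Our attack uses a hybrid argument related to that of Cheu & Ullman (2021), who prove a $\sqrt D$ lower bound for pan-private selection. Comparing a concept with its negation to obtain a margin bound follows Daniely & Feldman (2019).

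**Private Learning.** Without injection, a class is learnable under approximate DP exactly when its Littlestone dimension $d$ is finite (Alon et al., 2019; Bun et al., 2020). Moran & Yan (2026) achieve sample size nearly linear in $d$, and Dharangutte & Sanyal (2026) characterize the sample complexity. PrivTab (Alrawajfeh et al., 2026) builds DP into a TFM. All these guarantees concern one fit. Applying composition to $T$ injections costs a factor of about $\sqrt T$ and gives nothing for unlimited queries.

**Setup and Notation.** The domain $X$ is countable, and a *table* is a finite multiset of rows in $X\times\{\pm1\}$. A *service* is a randomized interactive algorithm holding a private table $\mathcal C$. A query $(R,x)$ consists of injected rows $R$, used for that query only, and a point $x$. The answer lies in $[-1,1]$, so it may be a label or a rescaled probability. We require a function $\varphi$ such that, for every $\mathcal C$ and every query sequence fixed in advance, the answers satisfy

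$$\mathbb E[a_t]=\varphi(x_t;\mathcal C\uplus R_t).\tag{1}$$

Eq. (1) says that the average prediction depends only on the pooled table. It holds for any row-order-invariant TFM, and it permits fresh noise, secret keys, and arbitrary correlation between answers. The service is *$(\varepsilon,\delta)$-private against $(k,T)$ clients* if the view of every adaptive client making at most $T$ queries, each with $|R|\le k$, is $(\varepsilon,\delta)$-DP under adding or removing a row of $\mathcal C$.

A service *learns* $H\subseteq\{\pm1\}^X$ to error $\alpha$ from $n$ records if $\mathbb E[(1-y\varphi(x;S))/2]\le\alpha$ for every $H$-realizable distribution $P$ and every $N\ge n$, where $S\sim P^N$ and $(x,y)\sim P$. Throughout, $k\ge1$, $\varepsilon\le1$, $\delta\le1/2$, and $\alpha\le1/64$. We write $L_S(g)$ for the number of rows of $S$ that $g$ mislabels.

The *Littlestone dimension* $\mathrm{Ldim}(H)$ is the largest depth of a complete binary tree shattered by $H$, with $\mathrm{Ldim}(\varnothing)=-1$. It equals the optimal online mistake bound (Littlestone, 1988). The *margin complexity* $\mathrm{mc}(H)$ is the infimum of $1/\gamma$ over $\gamma>0$ for which vectors $w_h,\psi(x)$ in the unit ball of a Hilbert space satisfy $h(x)\langle w_h,\psi(x)\rangle\ge\gamma$ for all $h,x$. A class is *closed under negation* if $h\in H$ implies $-h\in H$. This is natural for a TFM, which is not told which label is called positive.

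## 3 TIEBREAK: MEMBERSHIP INFERENCE AGAINST EVERY ACCURATE LEARNER

**Probes.** Let $H_0$ be a class on a finite domain $X_0$, closed under negation. A *probe* is a distribution on pairs $(h,x)$ that is invariant under $h\mapsto-h$. Write $\pi$ and $\nu$ for its marginals and $\nu_h$ for the law of $x$ given $h$. On the supports, set $f_h(x)=h(x)\nu_h(x)/\nu(x)$. For independent $h_1,\dots,h_T\sim\pi$ and $x\sim\nu$, let $W=\frac1T\sum_t|f_{h_t}(x)|$, so that $\mathbb EW=1$. Define

$$\beta_T=\max\Big\{\mathbb E_{h_{1:T}}\max_{c\in[-1,1]^T}\mathbb E_x\Big|\frac1T\sum_t c_tf_{h_t}(x)\Big|,\ \ \mathbb E|W-1|\Big\}.$$

When $\beta_T$ is small, no sequence of answers correlates with many targets at once. The next lemma supplies such probes.

**Lemma 1 (Probes)** *(a) The stumps $x\mapsto\pm x_i$ on $\{\pm1\}^D$ have a probe with $\beta_T\le\sqrt{1/D+1/T}$. (b) Every $H_0$ as above has a probe with $\beta_T\le1/\mathrm{mc}(H_0)+\sqrt{|H_0|/T}$.*

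**The attack.** Fix a law for a random size $m\in\{1,\dots,k+1\}$. In each round $t\le T$, independently:

1. Draw a size $m_t$, a concept $h_t\sim\pi$, and $i_t$ uniform in $\{0,\dots,m_t-1\}$.
2. Draw $m_t-1$ points independently from $\nu_{h_t}$. Label $i_t$ of them by $h_t$ and the others by $-h_t$. These rows form $R_t$.
3. Draw $x_t\sim\nu_{h_t}$, submit $(R_t,x_t)$, and receive $a_t$.

The attack declares a target $(x,y)$ a member when

$$Z=\frac1T\sum_{t=1}^T\frac{m_t}{k+1}\,a_t\,h_t(x_t)\,y\,f_{h_t}(x)\ >\ \frac1{5(k+1)}.$$

The queries depend on neither earlier answers nor the value of $(x,y)$.

**Tables with a categorical column.** Let $H_0^{(J)}$ be the class on $\{0,\dots,J\}\times X_0$ that uses a separate member of $H_0$ in each category. When $H_0$ consists of stumps, these are depth-two decision trees. The attacker runs TieBreak inside the target's category. A sample-efficient learner must learn each category from few rows, so few injected rows can pose a complete task.

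**Theorem 1 (Attack on i.i.d. contexts)** *Let $J\ge2$, $n\ge J/\alpha$, and $k=\lfloor256\alpha n/J\rfloor$, and fix a probe for $H_0$. There are a law for $m$ and a random $H_0^{(J)}$-realizable distribution with the following property. Draw an i.i.d. context of Poisson size, with mean in $[2n,4n]$. In expectation, $J/(2e)$ of its records are the sole record of a rare category. Choose $j\in\{1,\dots,J\}$ uniformly and condition on it containing such a record $z$. Against every service that learns $H_0^{(J)}$ to error $\alpha$ from $n$ records, TieBreak distinguishes the context from the context without $z$ with*

$$\mathrm{TPR}\ge\frac1{2(k+1)}-\beta_T,\qquad \mathrm{FPR}\le5(k+1)\beta_T.$$

Appx. A specifies the distribution and proves the theorem.

**Consequences.** The exponential mechanism learns depth-two trees with $\varepsilon$-DP from $O(J\log D/(\alpha\varepsilon))$ records. Fix $\varepsilon$ and let $D$ be large. Every service with this sample size is then attacked with $O(\log D)$ rows and $D$ queries, at TPR $\Omega(1/\log D)$ and FPR $O(\log D/\sqrt D)$. In general we obtain the following lower bound.

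**Corollary 1** *If a service learns $H_0^{(J)}$, $J\ge2$, to error $\alpha$ from $n$ records and is $(\varepsilon,\delta)$-private against $(k,T)$ clients, then for an absolute constant $c>0$,*

$$n\ge c\,\frac J\alpha\,\min\Big\{k,\ \frac1{\varepsilon\beta_T},\ \frac1\delta\Big\}.$$

## 4 SHORTLIST: PRIVATE LEARNING UNDER UNLIMITED INJECTION QUERIES

Shortlist minimizes a noisy mistake count, with noise fixed once as a secret key. Mistake counts are additive, so $k$ rows can only promote hypotheses already within $k$ of the minimum. It suffices to make this list and its noisy scores private. The obstacle is that infinitely many hypotheses can be nearly tied. We enlarge the class and add a penalty so that every large group of near-ties is beaten by a single simpler candidate.

**Candidates.** Let $d=\mathrm{Ldim}(H)\ge1$. For $g:X\to\{\pm1\}$ and $A\subseteq X$, let $H[g,A]$ be the members of $H$ that agree with $g$ on $A$. For $0\le r\le d+1$, define

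$$G_r=\{g:\ \mathrm{Ldim}(H[g,A])\ge r\text{ whenever }|A|\le d+1-r\}.$$

Then $H\subseteq G_0$ and $G_{d+1}=\varnothing$. The *candidates* are the pairs $(g,r)$ with $g\in G_r$, and a default $\bot$ that predicts $+1$. For a penalty $\Delta>0$, their scores on a table $S$ are

$$s_S(g,r)=L_S(g)+(d-r)\Delta,\qquad s_S(\bot)=(d+1)\Delta.$$

**Lemma 2 (Few near-minimizers)** *For every table $S$, realizable or not, at most $M=4(d+1)(2d+5)^d$ candidates have score within $\Delta/2$ of the minimum.*

The levels are a variant of irreducibility (Ghazi et al., 2021), and the proof takes majorities of nearly unanimous families, as in Malliaris & Moran (2022). A count of the same order for ranked predictors appears in Dharangutte & Sanyal (2026). What we need in addition is a score that stays additive in the rows, over a candidate set that does not depend on the data.

**Selection.** Set

$$\ell=\ln\frac8\delta,\qquad \eta=\frac{\ln(1+\varepsilon k/\ell)}{2k},\qquad b=\ell+\ln(2M),\qquad \Delta=\frac{4b}\eta+2k+2.\tag{2}$$

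Since $\ln(1+t)\ge t/(1+t)$, we have $1/\eta\le2k+2\ell/\varepsilon$. The key holds an independent standard Gumbel variable for each candidate $u$. Let $\xi_u$ be its value clipped to $[-b,b]$. On the pooled table $S$, Shortlist predicts with the candidate minimizing $s_S(u)-\xi_u/\eta$, breaking ties in a fixed order. It keeps no memory of queries and never needs to know which rows are private.

**Privacy.** Without clipping, this rule on a finite set is the exponential mechanism (McSherry & Talwar, 2007). Earlier work releases a fixed number of top candidates (Durfee & Rogers, 2019) or their gaps (Ding et al., 2019). We release everything within a fixed distance of the best.

**Lemma 3 (The shortlist is private)** *Let $U$ be finite, and let $s,s'\in\mathbb R^U$ satisfy $s\le s'\le s+1$. Put $Y_u=s_u-\xi_u/\eta$ with independent, unclipped standard Gumbel variables. The law of*

$$\{(u,Y_u):\ Y_u\le\min_vY_v+k\}$$

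*is $(\varepsilon,\delta/4)$-indistinguishable from its law under $s'$.*

**Theorem 2 (Littlestone classes)** *Shortlist is $(\varepsilon,\delta)$-private against $(k,\infty)$ clients. It learns $H$ to error $\alpha$ from*

$$n=O\Big(\frac d\alpha\Big(k+\frac{d\log(2d)+\ell}{\eta}+\log\frac1\alpha\Big)\Big)$$

*records. In particular, $n=\tilde O\big(d^2(k+1/\varepsilon)/\alpha\big)$, where the hidden factors are logarithmic in $d$, $1/\delta$, and $1/\alpha$.*

**Finite classes and frozen TFMs.** For finite $H$, use $H$ as the candidate set, with scores $L_S$ and no clipping.

**Proposition 1** *This service is $(\varepsilon,\delta)$-private against $(k,\infty)$ clients. With $N$ records from a realizable distribution, its expected error is at most $4\ln|H|/(\eta N)$. For any distribution, its expected excess error over $H$ is at most $\ln|H|/(\eta N)+\sqrt{\ln|H|/(2N)}$.*

For a frozen TFM on a finite domain, let $H$ consist of its predictors on all contexts of $m_0$ rows. Then $\ln|H|\le m_0\ln(2|X|)$, and the service competes with the best such context. Appx. B contains the proofs for this section.

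## 5 The Sample Complexity of Context Injection

**A trichotomy.** Fix $\alpha\le1/256$ and $\varepsilon\le1/20$. As usual, we take $\delta$ polynomially small in the sample size. Let $n_H(k)$ be the least $n$ such that some service learns $H$ to error $\alpha$ from $n$ records and is $(\varepsilon,c_0n^{-3})$-private against $(k,\infty)$ clients. Here $c_0$ is a sufficiently small absolute constant.

**Theorem 3 (Main result)** *Let $H$ be closed under negation, with Littlestone dimension $d$.*

1. *If $\mathrm{mc}(H)<\infty$, then $\sup_kn_H(k)<\infty$.*
2. *If $\mathrm{mc}(H)=\infty$ and $d<\infty$, then $n_H(k)>k$ for every $k$, and $n_H(k)\le Cdk/\alpha$ for every $k\ge k_0(d,\alpha,\varepsilon)$.*
3. *If $d=\infty$, then $n_H(k)=\infty$ for every $k$.*

*Moreover, for every $d\ge15$, some class of Littlestone dimension at most $d$ has $n_H(k)\ge cdk/\alpha$ for all $k$. The constants $c,C>0$ are absolute.*

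The first case consists exactly of the classes learnable under pure DP, by results of Feldman & Xiao (2015) and Linial & Shraibman (2009). So every class in the theorem that needs approximate DP has a breakdown point: injecting a large enough constant fraction of the required sample size defeats every service. For large samples, a fraction of order $\alpha/d$ can always be tolerated, and in the worst case no more.

**Explicit rates.** The next theorem also accounts for a limit on the number of queries.

**Theorem 4 (Depth-two trees)** *Let $H=H_0^{(J)}$ for the stumps on $D\ge2$ features, with $J\ge2$. Let $n$ be the least sample size for error $\alpha$ with $(\varepsilon,\delta)$-privacy against $(k,T)$ clients.*

*(a) If $k\ge1/\varepsilon$ and $\delta\le\varepsilon/\sqrt D$, then, up to factors polylogarithmic in $D$ and $1/\delta$,*

$$n=\tilde\Theta\Big(\frac J\alpha\min\Big\{k,\ \frac{\sqrt T}\varepsilon,\ \frac{\sqrt D}\varepsilon\Big\}\Big).$$

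*(b) If $T=\infty$, $(\ell/\varepsilon)^2\le k\le1/\delta$, and $D=k^2$, then $n=\Theta\big(k\ln|H|/(\alpha\ln k)\big)$. For such $k$, this upper bound holds for every finite class.*

The three terms in (a) correspond to three defenses: Shortlist, fresh noise for each query, and fixed noise on all feature-label correlations. No service improves on the best of them by more than logarithmic factors. Appx. C proves both theorems.

## 6 Conclusions

Leakage under context injection cannot in general be removed by a better architecture or a built-in privacy mechanism alone. Unless the class has finite margin complexity, a learner that pools client rows with private rows and answers unlimited queries needs data proportional to the number of injected rows. That much data suffices for every privately learnable class. A provider can avoid the cost by sanitizing its table first and appending client rows afterwards, as the releases of Anonymous (2026) allow. Such a service treats the two kinds of rows differently and need not satisfy Eq. (1).

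Our results have limits. The trichotomy concerns realizable binary classification, and the attack uses constructed distributions. Shortlist is not computationally efficient in general. For small $k$, our worst-case upper and lower bounds for Littlestone classes differ by a factor $\tilde O(d)$ at fixed $\varepsilon$.

## AI USE STATEMENT

This manuscript, including its proofs, was written by an AI system. The proofs have not been machine-checked.

## REFERENCES

N. Alon, R. Livni, M. Malliaris, and S. Moran. Private PAC learning implies finite Littlestone dimension. In *STOC*, 2019.

T. Alrawajfeh, C. Diaconu, O. Räisä, S. Rodriguez Beltran, Y. He, J. Bronskill, R. E. Turner, and A. Honkela. Efficient provably private classification with a tabular foundation model. *arXiv:2610.10068*, 2026.

Anonymous. Differentially private adaptations for tabular foundation models. Submitted to ICLR 2027, 2026.

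O. Bousquet, S. Boucheron, and G. Lugosi. Introduction to statistical learning theory. In *Advanced Lectures on Machine Learning*, 2004.

M. Bun, R. Livni, and S. Moran. An equivalence between private classification and online prediction. In *FOCS*, 2020.

A. Cheu and J. Ullman. The limits of pan privacy and shuffle privacy for learning and estimation. In *STOC*, 2021.

A. Cohen, R. Kohen, K. Nissim, and U. Stemmer. Protecting the undeleted in machine unlearning. *arXiv:2602.16697*, 2026.

A. Daniely and V. Feldman. Locally private learning without interaction requires separation. In *NeurIPS*, 2019.

P. Dharangutte and A. Sanyal. The sample complexity of private PAC learning. *arXiv:2612.50950*, 2026.

Z. Ding, Y. Wang, D. Zhang, and D. Kifer. Free gap information from the differentially private sparse vector and noisy max mechanisms. *PVLDB*, 2019.

D. Durfee and R. Rogers. Practical differentially private top-k selection with pay-what-you-get composition. In *NeurIPS*, 2019.

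C. Dwork and A. Roth. *The Algorithmic Foundations of Differential Privacy*. 2014.

C. Dwork, A. Smith, T. Steinke, J. Ullman, and S. Vadhan. Robust traceability from trace amounts. In *FOCS*, 2015.

V. Feldman and D. Xiao. Sample complexity bounds on differentially private learning via communication complexity. *SIAM Journal on Computing*, 2015.

B. Ghazi, N. Golowich, R. Kumar, and P. Manurangsi. Sample-efficient proper PAC learning with approximate differential privacy. In *STOC*, 2021.

P. Jain, S. Raskhodnikova, S. Sivakumar, and A. Smith. The price of differential privacy under continual observation. In *ICML*, 2023.

H. Kaplan, R. Kohen, Y. Mansour, K. Nissim, and U. Stemmer. Machine unlearning as private retroactive algorithms. *arXiv:2609.05329*, 2026.

N. Linial and A. Shraibman. Learning complexity vs communication complexity. *Combinatorics, Probability and Computing*, 2009.

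N. Littlestone. Learning quickly when irrelevant attributes abound. *Machine Learning*, 1988.

M. Malliaris and S. Moran. The unstable formula theorem revisited via algorithms. arXiv preprint, 2022.

F. McSherry and K. Talwar. Mechanism design via differential privacy. In *FOCS*, 2007.

S. Moran and C. Yan. Nearly linear private learning of Littlestone classes. *arXiv:2610.23160*, 2026.

F. Tramèr, R. Shokri, A. San Joaquin, H. Le, M. Jagielski, S. Hong, and N. Carlini. Truth Serum: Poisoning machine learning models to reveal their secrets. In *CCS*, 2022.

R. Wen, Z. Li, M. Backes, and Y. Zhang. Membership inference attacks against in-context learning. In *CCS*, 2024.

# A ANALYSIS OF TIEBREAK

## A.1 Probes

*Proof of Lemma 1:* (a) Take $h$ and $x$ independent and uniform. Then $f_h=h$ and $W=1$. Stumps on different features are orthogonal. Hence, for every $c$, the quantity $\mathbb E_x(\frac1T\sum_tc_th_t(x))^2$ is at most the fraction of pairs $(t,t')$ that use the same feature. This fraction has expectation at most $1/T+1/D$. Jensen's inequality gives the claim.

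(b) We use the duality between margin and discrepancy (Linial & Shraibman, 2009). Let

$$\gamma=\min_\mu\max_{p,q}\ \mathbb E_{(h,x)\sim\mu}[p(h)q(x)h(x)],$$

where $p$ and $q$ take values in $[-1,1]$. The inner maximum is convex in $\mu$ and invariant under $h\mapsto-h$, so some minimizer is a probe. By the minimax theorem, some random pair $(p,q)$ satisfies $h(x)\mathbb E[p(h)q(x)]\ge\gamma$ for all $h,x$. The variables $p(h)$ and $q(x)$ lie in the unit ball of $L^2$. Thus $\gamma\le1/\mathrm{mc}(H_0)$.

Let $\hat\pi$ be the empirical law of $h_1,\dots,h_T$. Any sum $\frac1T\sum_tc_tf_{h_t}$ equals $\sum_h\hat\pi(h)p(h)f_h$ for some $p$ with values in $[-1,1]$. With $\pi$ in place of $\hat\pi$, its $L^1(\nu)$ norm is at most $\gamma$. Each $f_h$ has norm one, so the actual norm is at most $\gamma+\|\hat\pi-\pi\|_1$. Similarly, $\sum_h\pi(h)|f_h|=1$ gives $\mathbb E_x|W-1|\le\|\hat\pi-\pi\|_1$. Finally, $\mathbb E\|\hat\pi-\pi\|_1\le\sqrt{|H_0|/T}$. □

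## A.2 The Signal of One Record

Let $\mathcal C_0$ be a random background table. Draw the target $(x,y)$ with $x\sim\nu$ and $y$ an independent uniform sign. The background, the target, and the attacker's randomness are independent. In world IN the service holds $\mathcal C_0\uplus\{(x,y)\}$. In world OUT it holds $\mathcal C_0$.

For a fresh $h\sim\pi$, let $S_{m,i}$ consist of $m$ independent points from $\nu_h$, with $i$ labeled by $h$ and the rest by $-h$. With a fresh $x'\sim\nu_h$, define

$$\Gamma(m,i)=\mathbb E\big[h(x')\,\varphi(x';\mathcal C_0\uplus S_{m,i})\big],\qquad \Gamma=\mathbb E_m\Gamma(m,m).$$

Thus $\Gamma$ measures accuracy on a correctly labeled task. The next lemma converts it into leakage.

**Lemma 4** *TieBreak has $\mathrm{TPR}\ge(\Gamma-1/5)/(k+1)-\beta_T$ and $\mathrm{FPR}\le5(k+1)\beta_T$. If the service is $(\varepsilon,\delta)$-private against $(k,T)$ clients, then*

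$$\frac\Gamma{k+1}\le(e^\varepsilon-1)\beta_T+2\delta.\tag{3}$$

*Proof:* Consider one round in world IN, with size $m$. By Eq. (1), we may replace its answer by $\varphi$ inside the expectation. The factor $|f_h(x)|$ changes the law of $x$ from $\nu$ to $\nu_h$, which is the law of the injected points. The remaining factor $yh(x)$ is an independent uniform sign. When it is $+1$, the target and injected rows together have the law of $S_{m,i+1}$. When it is $-1$, they have the law of $S_{m,i}$. The round's term in $Z$ therefore has mean

$$\frac m{k+1}\cdot\frac1m\sum_{i=0}^{m-1}\frac{\Gamma(m,i+1)-\Gamma(m,i)}2=\frac{\Gamma(m,m)-\Gamma(m,0)}{2(k+1)}.$$

Invariance under negation gives $\Gamma(m,0)=-\Gamma(m,m)$. Hence $\mathbb E_{\rm IN}Z=\Gamma/(k+1)$.

In world OUT, the queries and answers are independent of the target. Thus $\mathbb E_{\rm OUT}Z=0$ and $\mathbb E_{\rm OUT}|Z|\le\beta_T$. Markov's inequality bounds the FPR. Put $\tau=1/(5(k+1))$. Since $|Z|\le W$, we have $Z\le\tau+\mathbf 1[Z>\tau]+|W-1|$. Taking expectations in world IN bounds the TPR.

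For Eq. (3), condition on the background, the target, and the attacker's randomness. Then $Z$ is a function of the answers bounded by $W$. Applying DP to its positive and negative parts gives

$$\mathbb E_{\rm IN}Z_+\le e^\varepsilon\mathbb E_{\rm OUT}Z_++\delta W,\qquad \mathbb E_{\rm IN}Z_-\ge e^{-\varepsilon}\mathbb E_{\rm OUT}Z_--\delta W.$$

Subtracting yields $\mathbb E_{\rm IN}Z\le\mathbb E_{\rm OUT}Z+(e^\varepsilon-1)\mathbb E_{\rm OUT}|Z|+2\delta W$. Remove the conditioning and use $\mathbb EW=1$. □

## A.3 I.I.D. Contexts

*Proof of Theorem 1:* Put $\lambda=128\alpha n/J\ge128$, so $k=\lfloor2\lambda\rfloor$. Give category $0$ the rate $r_0=2n$. For $j\ge1$, independently choose $r_j=1$ (*rare*) or $r_j=\lambda$ (*common*) with equal probability. Draw independent concepts $h_j\sim\pi$. Category $j$ receives $\mathrm{Poisson}(r_j)$ independent points from $\nu_{h_j}$, labeled by $h_j$.

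The total rate $\Lambda$ lies in $[2n,4n]$, because $J\lambda\le2n$. Given the rates and concepts, the context is an i.i.d. sample of size $\mathrm{Poisson}(\Lambda)$ from a realizable distribution. By Chebyshev's inequality, its size is below $n$ with probability at most $2/n\le\alpha$. The expected error is therefore at most $2\alpha$.

Let $e_j$ be the expected error within category $j$, conditioned on it being common. A common category has mass at least $\lambda/(4n)$. Hence

$$\sum_{j=1}^J\frac12\cdot\frac\lambda{4n}\,e_j\le2\alpha,\qquad\text{so}\qquad\frac1J\sum_{j=1}^Je_j\le\frac18.$$

Let $m$ be $\mathrm{Poisson}(\lambda)$ conditioned on $1\le m\le k+1$. The excluded event has probability at most $1/\lambda$, again by Chebyshev's inequality. Apply Lemma 4 in category $j$, with the other categories as $\mathcal C_0$. Its accuracy parameter satisfies $\Gamma_j\ge1-2e_j-2/\lambda$, so

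$$\frac1J\sum_{j=1}^J\Gamma_j\ge\frac34-\frac1{64}>0.7.\tag{4}$$

Each category $j\ge1$ is rare and has exactly one record with probability $1/(2e)$. Given this event, its record is independent of the other categories. Its point has law $\nu$, and its label is an independent uniform sign by invariance under negation. This is the experiment of Lemma 4. Averaging over $j$ and using Eq. (4) completes the proof. □

*Proof of Corollary 1:* First, $n>J/(16\alpha)$. To see this, put mass $8\alpha/J$ on one point in each category $j\ge1$, put the remaining mass on a point in category $0$, and choose independent random labels. With at most $J/(16\alpha)$ records, each of the $J$ points is unseen with probability at least $1/2$. The expected error is then at least $2\alpha$.

We may therefore use the construction above with $16n$ in place of $n$. It injects at most $k'=\lfloor4096\alpha n/J\rfloor$ rows. If $k'>k$, then $n\ge Jk/(4096\alpha)$. Otherwise the attack is permitted, and Eqs. (3) and (4) give $0.7/(k'+1)\le2\varepsilon\beta_T+2\delta$. Since $k'+1=O(\alpha n/J)$, the claim follows. □

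# B ANALYSIS OF SHORTLIST

## B.1 Near-Minimizers

We first note that $\mathrm{Ldim}(G_r)\le d-r$. Otherwise $G_r$ shatters a tree of depth $d+1-r$. By the definition of $G_r$, the members of $H$ consistent with any root-to-leaf path shatter a tree of depth $r$. Attaching these trees would give $\mathrm{Ldim}(H)\ge d+1$.

In particular, each $G_r$ is countable. Indeed, each member equals the optimal online learner's predictor after some sequence of at most $d$ counterexamples. The key is therefore well defined.

The next lemma finds a higher-level candidate for any large family.

**Lemma 5** *Let $K=2d+5$. If $U\subseteq G_r$ has $4K^d$ members, then some $g\in G_{r+1}$ satisfies $L_S(g)\le\frac K{K-1}\max_{v\in U}L_S(v)$ for every table $S$.*

*Proof:* Start with $V=U$. Suppose some point receives each label from more than a $1/K$ fraction of $V$. One of the two sides has strictly smaller Littlestone dimension than $V$. Replace $V$ by that side and repeat. This happens at most $d$ times, so the final set has $|V|\ge4$. Let $g$ be its pointwise majority. At every point, at most a $1/K$ fraction of $V$ disagrees with $g$.

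Take $A$ with $|A|\le d-r$. At least a $1-d/K>1/2$ fraction of $V$ agrees with $g$ on all of $A$. So two distinct members $v,v'$ do. Let $x$ be a point where they differ. Since $|A\cup\{x\}|\le d+1-r$, both $H[v,A\cup\{x\}]$ and $H[v',A\cup\{x\}]$ have Littlestone dimension at least $r$. They are subsets of $H[g,A]$ with opposite labels at $x$. Thus $\mathrm{Ldim}(H[g,A])\ge r+1$, which proves $g\in G_{r+1}$.

Any row mislabeled by $g$ is mislabeled by at least a $1-1/K$ fraction of $V$. Summing over the rows gives the bound on $L_S(g)$. □

*Proof of Lemma 2:* Scores take finitely many values below any bound, so their minimum $s^*\le(d+1)\Delta$ is attained. Suppose $4K^d$ members of $G_r$ have score at most $s^*+\Delta/2$. Their largest mistake count $L$ satisfies

$$L\le s^*+\Delta/2-(d-r)\Delta\le(d+3/2)\Delta.$$

Lemma 5 gives $g\in G_{r+1}$ with $L_S(g)\le L+L/(2d+4)<L+\Delta/2$. Then

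$$s_S(g,r+1)<L+\Delta/2+(d-r-1)\Delta\le s^*,$$

a contradiction. Each of the $d+1$ levels thus contributes fewer than $4K^d$ candidates. Including $\bot$, the total is at most $M$. □

## B.2 Private Release of the Shortlist

*Proof of Lemma 3:* The variables $E_u=e^{\eta Y_u}$ are independent exponentials with rates $w_u=e^{-\eta s_u}$. The rates under $s'$ satisfy $w'_u\le w_u\le e^\eta w'_u$. Put $\theta=e^{\eta k}$. The release is equivalent to the set $A=\{u:E_u\le\theta\min_vE_v\}$ together with its values $(e_u)_{u\in A}$. Let $e_{\min}$ be the smallest value. On a support that does not depend on $s$, the density is

$$p=\Big(\prod_{u\in A}w_u\Big)\exp\Big(-\sum_{u\in U}w_ut_u\Big),$$

where $t_u=e_u$ for $u\in A$ and $t_u=\theta e_{\min}$ otherwise. We have $0\le t_u\le\theta e_{\min}$. Also $\eta\le1$, so $e^\eta-1\le2\eta$. Therefore

$$\ln\frac p{p'}\le\eta|A|,\qquad \ln\frac{p'}p\le2\eta\theta\,e_{\min}\sum_uw'_u.$$

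Under $s'$, the variable $e_{\min}\sum_uw'_u$ is standard exponential. The second loss is thus at most $2\eta\theta\ell$, except with probability $e^{-\ell}$.

Under $s$, likewise, $e_{\min}\sum_uw_u\le\ell$ except with probability $e^{-\ell}$. Condition on such an $e_{\min}$ and on the minimizing index. By memorylessness, the other indices enter $A$ independently, each with probability at most $w_u(\theta-1)e_{\min}$. Hence

$$\mathbb E\,e^{|A|-1}\le\exp\big((e-1)(\theta-1)\ell\big).$$

By Markov's inequality, $|A|\le1+\ell+2(\theta-1)\ell\le2\theta\ell$, except with further probability $e^{-\ell}$.

In each direction, the privacy loss exceeds $2\eta\theta\ell$ with probability at most $2e^{-\ell}=\delta/4$. Finally, put $t=\varepsilon k/\ell$. The inequality $\ln(1+t)\le t/\sqrt{1+t}$ gives

$$2\eta\theta\ell=\frac\ell k\sqrt{1+t}\,\ln(1+t)\le\varepsilon.\qquad□$$

## B.3 Privacy and Accuracy

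*Proof of Theorem 2:* Write $B=b/\eta$ and $Y_u^S=s_S(u)-\xi_u/\eta$. Only candidates with score within $2B<\Delta/2$ of the minimum can minimize $Y^S$. By Lemma 2, a minimizer exists.

*Privacy.* If $|R|\le k$, then $Y_u^{\mathcal C\uplus R}-Y_u^{\mathcal C}$ lies in $[0,k]$ and depends only on $u$ and $R$. Every minimizer for $\mathcal C\uplus R$ therefore belongs to

$$\mathrm{List}(\mathcal C)=\{(u,Y_u^{\mathcal C}):\ Y_u^{\mathcal C}\le\min_vY_v^{\mathcal C}+k\},$$

and can be computed from this list and $R$. The entire interaction with any $(k,\infty)$ client is post-processing of $\mathrm{List}(\mathcal C)$.

Let $\mathcal C'$ be $\mathcal C$ with one row added, so $s_{\mathcal C}\le s_{\mathcal C'}\le s_{\mathcal C}+1$. For every key, each candidate in either list satisfies

$$s_{\mathcal C}(u)\le\min_vs_{\mathcal C}(v)+2B+k+1=\min_vs_{\mathcal C}(v)+\Delta/2.$$

Let $U$ be the set of candidates satisfying this inequality. Both lists are unchanged when all other candidates are discarded, and $|U|\le M$ by Lemma 2.

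A standard Gumbel variable leaves $[-b,b]$ with probability at most $2e^{-b}$. So clipping occurs on $U$ with probability at most $2Me^{-b}=\delta/8$. Each list is therefore within total variation distance $\delta/8$ of the corresponding list in Lemma 3. The resulting additive privacy parameter is at most $\delta/4+(1+e^\varepsilon)\delta/8\le\delta$.

*Accuracy.* On a realizable table $S$, the target concept at level $0$ has score $d\Delta$. The winner has score at most $d\Delta+2B<(d+1)\Delta$. It is therefore not $\bot$, and it makes fewer than $(d+1)\Delta$ mistakes.

Each $G_r$ has VC dimension at most $d$. For $N\ge d$, their union has at most $\Pi=(d+1)(2eN/d)^d$ labelings on $2N$ points. The relative deviation bound (Bousquet et al., 2004) implies that, with probability at least $1-\alpha/2$, every $g$ in the union satisfies

$$\mathrm{err}_P(g)\le\frac{2L_S(g)+5\ln(8\Pi/\alpha)}N.$$

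For the winner this is at most $\alpha/2$ whenever $N\ge C(d/\alpha)(\Delta+\ln(1/\alpha))$. Substituting Eq. (2) and $\ln M=O(d\log(2d))$ proves the theorem. □

*Proof of Proposition 1:* Privacy follows from Lemma 3 with $U=H$ and the same post-processing argument. The winner $\hat h$ is drawn with probability proportional to $e^{-\eta L_S(h)}$. Its entropy is at least $\eta(\mathbb EL_S(\hat h)-\min_hL_S(h))$ and at most $\ln|H|$. Thus

$$\mathbb EL_S(\hat h)\le\min_hL_S(h)+\ln|H|/\eta.\tag{5}$$

A hypothesis of error $p$ satisfies $\mathbb E\exp(Np/2-L_S(h))\le\exp(Np(1/2-1+1/e))\le1$. Bounding a maximum by a log-sum-exp shows that every learner with output in $H$ obeys

$$\mathbb E\,\mathrm{err}_P(\hat h)\le\frac{2\,\mathbb EL_S(\hat h)+2\ln|H|}N.\tag{6}$$

Eqs. (5) and (6), with $\eta\le1$, give the realizable bound. For the general bound, combine Eq. (5) with $\mathbb E\max_h(\mathrm{err}_P(h)-L_S(h)/N)\le\sqrt{\ln|H|/(2N)}$, which follows from Hoeffding's lemma. □

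# C PROOFS OF THE SAMPLE COMPLEXITY BOUNDS

## C.1 The Trichotomy

*Proof of Theorem 3:*

*Case 1.* We use standard random hyperplane hashing. Take an embedding with margin $\gamma>0$ and normalize its vectors. The key holds $p=\lceil5\gamma^{-2}\ln(2/\alpha)\rceil$ independent standard Gaussian linear functionals. Their signs on $\psi(x)$ divide $X$ into $2^p$ cells. The key also holds one $\mathrm{Laplace}(1/\varepsilon)$ variable per cell. The service predicts the sign of the noisy label sum in the query's cell. All answers are post-processing of the noisy sums of $\mathcal C$, so the service is $\varepsilon$-private for every $k$ and $T$.

For each functional, the product of $h(x)$ with its signs on $w_h$ and $\psi(x)$ has mean at least $(2/\pi)\arcsin\gamma\ge2\gamma/\pi$. By Hoeffding's inequality, the majority of the $p$ sign products differs from $h(x)$ with probability at most $\alpha/2$. For fixed $h$ and key, this majority is a function of the cell. Hence the best function of the cell has expected error at most $\alpha/2$.

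The service's excess error over that function is at most the $\ell_1$ error of its estimates of $\mathbb E[y\mathbf 1(x\in\text{cell})]$. In expectation this is at most $\sqrt{2^p/N}+2^p/(\varepsilon N)$. It is below $\alpha/2$ once $N$ exceeds a bound independent of $k$.

*Case 2, lower bound.* Finite restrictions of $H$ have unbounded margin complexity. Indeed, having margin $\gamma$ is a family of closed conditions on a Gram matrix with entries in $[-1,1]$, each involving finitely many entries. If all finite restrictions had a common positive margin, compactness would give that margin to $H$. We may take these restrictions closed under negation. Lemma 1(b) then supplies probes with arbitrarily small $\beta_T$.

Suppose a service as in the definition of $n_H(k)$ has $n\le k$. Apply Lemma 4 with $\mathcal C_0=\varnothing$, budget $n-1$, and $m=n$. Accuracy gives $\Gamma\ge1-2\alpha$. Letting $\beta_T\to0$ in Eq. (3) gives $(1-2\alpha)/n\le2c_0n^{-3}$, a contradiction.

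*Case 2, upper bound.* Set $n=\lfloor Cdk/\alpha\rfloor$ and $\delta=c_0n^{-3}$. For all sufficiently large $k$, Eq. (2) gives $\ell\le4\ln k$ and $\eta\ge\ln k/(4k)$, and we also have $d\log(2d)\le\ln k$ and $\log(1/\alpha)\le k$. The bound of Theorem 2 is then $O(dk/\alpha)$, with an absolute constant that does not depend on $C$. Choose $C$ larger than this constant.

*Case 3.* Alon et al. (2019) prove that a $(0.1,O(1/(n^2\log n)))$-DP learner with error at most $1/16$ with probability at least $15/16$ needs $n=\Omega(\log^*d')$ records on a class of Littlestone dimension $d'$. Restrict $H$ to a finite domain on which $d'$ is arbitrarily large, and query every point with $R=\varnothing$. Randomly rounding the answers gives a hypothesis of expected error at most $1/256$. Markov's inequality gives the required accuracy, and the learner is $(0.1,3c_0n^{-3})$-DP under replacement. Thus no finite $n$ suffices.

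*The factor $d/\alpha$.* We use lines over finite fields, the example with which Feldman & Xiao (2015) separate pure from approximate DP. Let $X_0$ be the disjoint union of the planes $\mathbb F_q^2$ over all primes $q$. For each nonvertical line, let $H_0$ contain the function equal to $+1$ exactly on that line, and its negation.

Two positive points determine a line, so the unnegated functions can be learned online with two mistakes. Switching to the mirrored learner after a third mistake shows $\mathrm{Ldim}(H_0)\le5$. Running one learner per category gives $\mathrm{Ldim}(H_0^{(J)})\le5(J+1)$. Take $J=\lfloor d/5\rfloor-1\ge2$.

Suppose the restriction to $\mathbb F_q^2$ has margin $\gamma$. Let $\bar\psi_{\mathcal L}$ and $\bar\psi$ be the averages of $\psi$ over a line $\mathcal L$ and over the plane. The margin gives $\|\bar\psi_{\mathcal L}-\bar\psi\|\ge2\gamma(1-1/q)\ge\gamma$. On a uniformly random nonvertical line, the points in distinct columns are pairwise independent and uniform within their columns. Hence $\mathbb E\|\bar\psi_{\mathcal L}-\bar\psi\|^2\le1/q$, and the margin complexity is at least $\sqrt q$.

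Letting $q$ and then $T$ grow, Lemma 1(b) and Corollary 1 give $n\ge c(J/\alpha)\min\{k,n^3/c_0\}$. Since $c_0$ is small, the minimum must be $k$. Thus $n=\Omega(dk/\alpha)$. □

## C.2 Depth-Two Trees

*Proof of Theorem 4:* Here $\ln|H|=(J+1)\ln(2D)$.

(a) The lower bound follows from Corollary 1 and Lemma 1(a). For the upper bound we use the best of three services.

First, Proposition 1 needs $O(\ln|H|\,(k+\ell/\varepsilon)/\alpha)$ records, which is $\tilde O(Jk/\alpha)$.

Second, run a fresh exponential mechanism on the pooled table for each query, with rate $\Theta(\varepsilon/\sqrt{T\ell})$. Advanced composition (Dwork & Roth, 2014) gives privacy. By Eqs. (5) and (6), $O(\ln|H|\sqrt{T\ell}/(\alpha\varepsilon))$ records suffice.

Third, compute $\sum yx_i$ over the rows of each category, for each feature $i$. This vector has $\ell_2$ sensitivity $\sqrt D$. Add Gaussian noise of scale $\sigma=O(\sqrt{D\ell}/\varepsilon)$, fixed in the key. In each category, predict with the signed feature of largest noisy correlation. All answers are post-processing of one Gaussian mechanism on $\mathcal C$. On a realizable table, the number of mistakes in a category is at most its largest absolute noise value, whose mean is at most $\sigma\sqrt{2\ln(2D)}$. By Eq. (6), $\tilde O(J\sqrt D/(\alpha\varepsilon))$ records suffice.

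(b) Since $k\ge(\ell/\varepsilon)^2$, we have $\eta\ge\ln k/(4k)$. Proposition 1 gives the upper bound for every finite class. With $D=k^2$ and $\delta\le1/k$, Corollary 1 gives $n=\Omega(Jk/\alpha)$. This matches the upper bound because $\ln|H|=\Theta(J\ln k)$. □
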